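# On the Sample Complexity of Growing a Radial Basis Function Network and Knowing When to Stop

Claude

*Autonomous unpublished manuscript*

**Abstract.** Niyogi and Girosi asked whether a learner could add nodes and examples one at a time, stop when its network is accurate, and so reach minimal size with less data. We determine the sample complexity of this task, up to logarithmic factors, jointly in the squared error $\epsilon$, the input dimension $k$ and the number of nodes $n$ that the target needs. We assume bounded labels and a target of bounded total weight. The input distribution is arbitrary, the basis function is the Gaussian or any decaying completely monotone one, and computation is not counted. A learner that may choose the regions its examples come from needs, in the worst case, $\epsilon^{-1}\min\{nk,\sqrt{k/\epsilon},1/\epsilon\}$ examples, as if it had been told $n$. A learner that draws at random needs a further $\min\{k^{1/3}\epsilon^{-4/3},\epsilon^{-3/2}\}$ examples, even when the target is zero. Both can stop with a network no larger than the smallest one of slightly better accuracy. For Gaussian nodes in fixed dimension we also find the cost of stopping for each individual input distribution.

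## 1 Introduction

A bound on the generalization error tells a learner how many examples are enough for the hardest target in a class. Most targets are easier. If three basis functions describe the regression function well, one would like to fit three, pay for three, and stop. The difficulty is that the learner has not been told that three will do, and must find this out from the data.

Without noise this is easy. A few fresh examples reveal the error of any hypothesis, and the learner enlarges its model until that error is small [20]. With noise, fresh examples reveal only the sum of the generalization error and the noise variance. The variance is unknown and may be much the larger of the two. Model selection can still return a good network, but it does not report that the network is good.

Niyogi and Girosi [24] bounded the generalization error of Gaussian networks in terms of the numbers of nodes and examples. In their section 5.2 they proposed a sequential scheme that would decide at each stage whether to ask for data, add a node, or stop. It might also name the region from which it wanted its data. They suggested that such a scheme could approach the minimal number of nodes and use fewer examples than structural risk minimization. This paper answers the resulting question.

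*How many examples does it take to find a network of nearly minimal size, and to know that it is accurate? Does it help to choose where the examples come from?*

Take the dimension and the size of the target as fixed, and ignore logarithms. A sample size chosen in advance must be of order $\epsilon^{-3/2}$ to guarantee error $\epsilon$ on the whole class. A sequential learner that draws at random needs $\epsilon^{-4/3}$ examples in the worst case. One that chooses its regions needs $\epsilon^{-1}$. If the size of the target is known, choosing regions gains at most logarithmic factors in the worst case. Its polynomial advantage therefore lies entirely in knowing when to stop.

Section 2 defines sequential learners, and section 3 specializes to radial basis functions. Section 4 states the results. Section 5 comments on them and on earlier work, section 6 works out some cases, and section 7 concludes. The proofs are in the appendices.

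## 2 Definitions and Statement of the Problem

### 2.1 Problems and Network Size

Let $\mathcal F$ be a class of functions from $R^k$ to $[-1,1]$, and let $H_0\subset H_1\subset\dots\subset\mathcal F$ be hypothesis classes. A *problem* is a distribution $P$ on $R^k\times[-1,1]$ whose regression function $f_0(x)=E[y|x]$ belongs to $\mathcal F$. Nothing else is assumed about the inputs or the noise.

We write $\|\cdot\|$ for the $L^2(P)$ norm. The *error* of $f$ is $\|f-f_0\|^2$. The size that the problem needs at accuracy $\epsilon$ is

$$n_P(\epsilon)=\min\{n:\ \|f-f_0\|^2\le\epsilon\ \text{ for some } f\in H_n\}.$$

### 2.2 Sequential Learners

At each step a learner either halts and outputs a function, or names a Borel set $Q\subset R^k$. It then receives a fresh example drawn from $P$ conditioned on $x\in Q$. A set of probability zero returns nothing but still costs one example. The learner may be randomized.

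We call such a learner *active*. It is *passive* if it always names $R^k$. It is *sound* if, on every problem, the probability that it halts with error above $\epsilon$ is at most $\delta$.

### 2.3 The Problem

Fix a slack $\gamma\in(0,1)$. Let $L_{\rm act}(n)$ be the least $l$ for which some sound active learner has the following property: on every problem with $n_P((1-\gamma)\epsilon)\le n$, it halts within $l$ examples with probability at least $1-\delta$. Define $L_{\rm pas}(n)$ in the same way for passive learners.

Soundness is required on all problems, and speed only on the easy ones. We want the order of both quantities, and one learner of each kind that attains it for every $n$.

## 3 Stating the Problem for Radial Basis Functions

Let $\nu$ be a probability measure on $(0,\infty)$, and put

$$\varphi(r)=\int e^{-wr}\,d\nu(w),\qquad G(x)=\varphi(|x|^2),\qquad G_t(x)=G(x-t).$$

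These are the continuous radial functions with $G(0)=1$ that vanish at infinity and are positive definite in every dimension [28]. They include Gaussians, inverse multiquadrics and $e^{-|x|}$. Following [24], with the weight bound set to one, we take

$$\mathcal F=\Big\{\int G_t\,d\lambda(t):\ |\lambda|_{R^k}\le1\Big\},\qquad H_n=\Big\{\sum_{i=1}^n\beta_iG_{t_i}:\ \sum_{i=1}^n|\beta_i|\le1\Big\},$$

with $H_0=\{0\}$. Here $\lambda$ is a signed measure, $|\lambda|_{R^k}$ is its total variation, and the centers are unrestricted. Drawing centers at random from $\lambda$, as in the Maurey–Jones–Barron lemma, gives $n_P(\epsilon)\le\lceil1/\epsilon\rceil$.

The answer involves a cost of training and a cost of stopping:

$$T(n)=\frac1\epsilon\min\Big\{nk,\ \sqrt{\frac k\epsilon},\ \frac1\epsilon\Big\},\qquad S=\frac1\epsilon\min\Big\{\Big(\frac k\epsilon\Big)^{1/3},\ \frac1{\sqrt\epsilon}\Big\}.$$

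Throughout, $0<\epsilon,\delta\le1/2$ and $\Lambda=\ln(1/(\epsilon\delta))$.

## 4 Main Result

**Theorem 4.1.** *There are an active learner and a passive learner with the following property. Let $P$ be any problem, and let $n=n_P((1-\gamma)\epsilon)$. With probability at least $1-\delta$, each learner halts with a network of at most $n$ nodes and error at most $\epsilon$, having used at most*

$$C\Lambda^3\,\big(T(n)+1/\epsilon\big)\ \ \text{(active)},\qquad C\Lambda^2\,\big(T(n)+S\big)\ \ \text{(passive)}$$

*examples. The constant $C$ depends only on $\gamma$.*

**Theorem 4.2.** *There is $c>0$, depending only on $\varphi$, such that the following hold for $\epsilon\le c$, $\delta\le1/8$ and all $k,n\ge1$. They hold for labels $\pm1$, and even if the learner is told the input distribution.*

*(a) For every active learner there is a problem with $f_0\in H_n$ on which its probability of halting within $c\,T(n)$ examples, with error at most $\epsilon$, is less than $3/4$.*

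*(b) There is a problem with $f_0=0$ on which every sound passive learner, with probability at least $1/2$, fails to halt within $cS$ examples.*

*(c) If $k\ge\epsilon^{-\alpha}$ for some $\alpha>0$, the inputs in (b) can be placed on the unit sphere. The constant $c$ then depends also on $\alpha$.*

For $\epsilon\le c$, $\delta\le1/8$ and $n\ge1$ we therefore have

$$c\,T(n)\le L_{\rm act}(n)\le C\Lambda^3\,T(n),\qquad \frac c2\,\big(T(n)+S\big)\le L_{\rm pas}(n)\le C\Lambda^2\,\big(T(n)+S\big).\tag{1}$$

The constants do not depend on the dimension.

For Gaussians we can say which input distributions make stopping expensive. Tile $R^k$ by the unit lattice cubes. Let $s_P$ be the largest integer $s\ge0$ such that at least $s^2$ cubes have probability at least $s\epsilon$ each.

**Theorem 4.3.** *Let $G(x)=e^{-|x|^2/2}$, and allow constants to depend on $k$ and $\gamma$.*

*(a) On every problem $P$, the passive bound in theorem 4.1 can be replaced by $C\Lambda^{2+k/2}(1+n+s_P)/\epsilon$, with the same learner.*

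*(b) Let $\epsilon\le1/20$ and $\delta\le1/8$. On every problem with labels $\pm1$ and $f_0\in\frac12\mathcal F$, every sound passive learner, with probability at least $1/2$, fails to halt within $c(1+s_P)/(\epsilon\ln^{k/4}(1/\epsilon))$ examples.*

The three theorems are proved in appendices C, D and E.

## 5 Remarks

### 5.1 Observations on the Main Result

- Both learners first draw an *audit*, a sample from which the error of any given network can be estimated. They then add nodes one at a time, enlarge their training sets as they go, and stop at the first least-squares network that passes the audit.

- The active audit looks for errors of every size. A large error on a rare set is found by visiting many places briefly. A small error on a common set is found by visiting a few places many times. Each scale costs about $1/\epsilon$ examples. The argument uses only boundedness and a common modulus of continuity, so it applies to other architectures as well.

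- The passive audit splits the residual along the eigenvectors of the kernel matrix. The leading part is measured by a quadratic statistic. On the remaining part every basis function is short, so the noise correlates little with any element of $\mathcal F$. Balancing the two errors gives the exponent $4/3$ and the factor $k^{1/3}$.

- The output has between $n_P(\epsilon)$ and $n_P((1-\gamma)\epsilon)$ nodes. Some slack is necessary. Put all inputs at one point, use labels $\pm1$, and let the target value there be $\sqrt\epsilon$ or slightly more. Exact minimality demands the empty network in the first case, and soundness forbids it in the second. No fixed number of examples separates the two cases.

### 5.2 Extensions

We count examples only. Both learners solve non-convex least-squares problems, and we make no claim about running time. We have not optimized the powers of $\Lambda$. Theorem 4.3 gives matching bounds when $n\le1+s_P$, but we do not determine the cost of training for each input distribution. Targets outside $\mathcal F$ are not treated.

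### 5.3 Connections with Other Results

- Growing radial basis networks go back to Platt [26] and to Kadirkamanathan and Niranjan [15], whose rules for adding a node are heuristic. Oracle inequalities for networks were obtained by Barron [4] and in [5, 16]. Han, Shen and Wu [12] bound the size of a fitted Gaussian mixture. These results control the error or the size of an estimator, and do not provide a stopping rule that certifies the error of the individual fit.

- That certifying an error can be harder than achieving it is a central fact about adaptive confidence sets [3, 18, 27]. The closest precedents are Nickl and van de Geer [23] for sparse linear regression, and Carpentier, Eisert, Gross and Nickl [7], who give sequential stopping rules for low-rank matrices. These concern finite-dimensional linear models under assumptions on the design.

- The exponent $4/3$ is known from signal detection over $\ell_1$-type and Besov bodies in Gaussian noise [2, 14, 17]. Combining a quadratic statistic with a nonlinear one is also an idea from that setting; see Cai and Low [6]. To our knowledge the distribution-free bounds for networks, their dependence on the dimension, and the characterization (1) are new.

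- Active sampling does not improve minimax rates over Hölder classes [9], and theorem 4.2(a) is a statement of the same kind. It does help to detect sparse signals [13]. Repeated observations were used to build confidence sets in [8]. Our division of effort among scales follows Levin's strategy in property testing [11] and multilevel Monte Carlo [10]. In classification, verifying a hypothesis can be the part of active learning that stays expensive [1]. Here it is the part that becomes cheap.

- The training bound uses offset complexities [19]. The lower bounds use the methods of Assouad and Ingster [14], the second-moment calculation for a rank-one signal as in [22], and separated simplices like those of Phillips and Tai [25].

## 6 Implications in Practice: Putting In the Numbers

In this section we ignore logarithmic factors.

### 6.1 Three Ranges of Network Size

Suppose $k\le\epsilon^{-1/2}$, and put $n_1=(k^2\epsilon)^{-1/3}$ and $n_2=(k\epsilon)^{-1/2}$. The worst-case numbers of examples are as follows.

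| Nodes needed | Sample size fixed in advance | Sequential, passive | Sequential, active |
|---|---|---|---|
| $1\le n\le n_1$ | $k^{1/2}\epsilon^{-3/2}$ | $k^{1/3}\epsilon^{-4/3}$ | $nk/\epsilon$ |
| $n_1\le n\le n_2$ | $k^{1/2}\epsilon^{-3/2}$ | $nk/\epsilon$ | $nk/\epsilon$ |
| $n\ge n_2$ | $k^{1/2}\epsilon^{-3/2}$ | $k^{1/2}\epsilon^{-3/2}$ | $k^{1/2}\epsilon^{-3/2}$ |

A passive learner thus pays for $n_1$ nodes however simple the target is. If $k>\epsilon^{-1/2}$, training a single node already costs as much as stopping, and the two sequential columns agree. For comparison, the bound of [24] asks for $k\epsilon^{-3}$ examples.

### 6.2 Tails of the Input Distribution

Take Gaussian nodes in fixed dimension. If the inputs have exponential tails, $s_P$ is polylogarithmic and passive stopping is cheap. If their density is comparable to $(1+|x|)^{-k-a}$ with $a>0$, then $s_P$ has order $\epsilon^{-k/(3k+2a)}$.

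For example, take Cauchy inputs on the line, labels $\pm1$, and the target $G/2$. Every sound passive learner needs $\epsilon^{-6/5}$ examples, and ours uses that many. Our active learner uses $\epsilon^{-1}$.

## 7 Conclusion

The scheme that Niyogi and Girosi envisaged exists. Without knowing the size of the target, a learner can grow to a nearly minimal network and stop with a guarantee. If it chooses where to sample, its ignorance costs only logarithmic factors in the worst case. If it does not, it pays an additional price, which we have determined in every dimension up to logarithms.

## A Notations

- $C$ and $c$ denote positive constants whose values may change. In appendices B and C they do not depend on $k$ or $\varphi$.
- Given inputs $x_1,\dots,x_l$ with $l\ge2$, we identify a function with its vector of values. The Euclidean norm is $|\cdot|$.
- $K=(G(x_i-x_j))_{i,j}$ has eigenvalues $\mu_1\ge\mu_2\ge\dots$, with $\mu_D=0$ for $D>l$. Its trace is $l$, so $\mu_D\le l/D$.
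- $\Pi_D$ is the orthogonal projection on the first $\min\{D-1,l\}$ eigenvectors of $K$.
- A *noise vector* $\xi$ has independent centered coordinates, each confined to an interval of length 2. Thus $|\xi_j|\le2$, $E\xi_j^2\le1$ and $Ee^{\xi\cdot v}\le e^{|v|^2/2}$. Examples are random signs and, given the inputs, $\xi_j=y_j-f_0(x_j)$.

Suprema and approximate minimizers may be taken over networks with rational parameters, which settles questions of measurability.

## B Three Useful Inequalities

**Claim B.1.** *For $f\in\mathcal F$ and $w\in R^l$ we have $(w\cdot f)^2\le w^TKw$. Consequently:*

1. $|(I-\Pi_D)f|^2\le\mu_D$;
2. $E\sup_{f\in\mathcal F}|\xi^T\Gamma f|\le(\mathrm{tr}\,\Gamma^2)^{1/2}$ *for every diagonal matrix* $\Gamma$;
3. $|f(x)-f(x')|^2\le2-2G(x-x')$.

**Proof:** By positive definiteness, $G(x-x')=\langle\phi(x),\phi(x')\rangle$ for unit vectors $\phi(x)$ in a Hilbert space. Hence $|w\cdot G_t|\le(w^TKw)^{1/2}$, and we integrate against $\lambda$. For the consequences take $w=(I-\Pi_D)f$, then $w=\Gamma\xi$, and finally $w=(1,-1)$ on the two inputs $x,x'$. □

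**Claim B.2.** *There is a set of at most $(l^2+1)^{k+1}$ centers such that every $G_t$ is within $1/l$, at all the inputs, of some $G_{t'}$ with $t'$ in the set. Moreover,*

$$E\sup_{f\in\mathcal F}|\xi^T(I-\Pi_D)f|\le C\sqrt{k\mu_D\ln l}+2.$$

**Proof:** The function $\varphi$ is continuous and strictly decreasing. So for $1\le i,j\le l$, the condition $G_t(x_j)\ge i/l$ is a linear inequality in $(t,|t|^2)\in R^{k+1}$. These $l^2$ inequalities have at most $(l^2+1)^{k+1}$ truth patterns. Choose one center for each pattern that occurs.

The supremum over $\mathcal F$ equals the supremum over the functions $G_t$. Replacing $t$ by $t'$ changes the value by at most $|\xi|\,l^{-1/2}\le2$. What remains is a maximum of finitely many subgaussian variables, each with variance proxy at most $\mu_D$ by claim B.1. □

**Claim B.3.** *Let $R_n(l)=\min\{nk\ln l,\ (kl\ln l)^{1/3},\ \sqrt l\}$. For $n\ge1$, $f_0\in\mathcal F$ and $0<\beta\le1$,*

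$$E\sup_{f\in H_n}\big[\xi\cdot(f-f_0)-\beta|f-f_0|^2\big]\le CR_n(l)/\beta.$$

**Proof:** The bound $2\sqrt l$ follows from claim B.1 with $\Gamma=I$.

For the second bound put $v=f-f_0\in2\mathcal F$. The bracket is at most

$$|\Pi_D\xi|^2/(4\beta)+|\xi^T(I-\Pi_D)v|.$$

By claim B.2 the expected supremum is at most $D/(4\beta)+C\sqrt{kl\ln l/D}+4$. Take $D=\lceil(kl\ln l)^{1/3}\rceil$.

For the first bound we may assume $n\le l$, since otherwise the third is smaller. Move each center to the set of claim B.2, and round each weight toward zero to a multiple of $1/(nl)$. This changes each value of $f$ by at most $2/l$, and the bracket by at most a constant. At most $N=e^{Cnk\ln l}$ vectors $v$ remain. Each satisfies $E\exp\{2\beta(\xi\cdot v-\beta|v|^2)\}\le1$, so the expected maximum is at most $(\ln N)/(2\beta)$. □

## C Proof of Theorem 4.1

The proof has four parts. The first bounds the error of least squares, the next two construct the audits, and the last assembles the learners. Put $\eta=\gamma/12$. Constants may depend on $\gamma$.

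### C.1 Bounding the training error

**Claim C.1.** *Let $n\ge1$, and let $\hat f$ minimize the empirical risk over $H_n$ to within $1/l$, on $l$ random examples. For every $f^*\in H_n$,*

$$E\|\hat f-f_0\|^2\le(1+2\eta)\|f^*-f_0\|^2+CR_n(l)/l.$$

**Proof:** For $f\in H_n$ write $d=f-f_0$ and $J(f)=(|d|^2-2\xi\cdot d)/l$. This is the empirical risk, less a term that does not depend on $f$. Therefore $EJ(\hat f)\le\|f^*-f_0\|^2+1/l$. We use the identity

$$\|d\|^2=(1+2\eta)J(f)+\Big[\|d\|^2-\frac{1+\eta}{l}|d|^2\Big]+\frac1l\Big[2(1+2\eta)\,\xi\cdot d-\eta|d|^2\Big].$$

By claim B.3, the expected supremum of the last term is at most $CR_n(l)/l$.

For the middle term, let $d'$ be the vector of values of $d$ on an independent sample. The term is the expectation over that sample of

$$\frac1l\Big[(1+\tfrac\eta2)(|d'|^2-|d|^2)-\tfrac\eta2(|d'|^2+|d|^2)\Big].$$

Exchange the paired inputs according to random signs $\sigma_j$. The expected supremum is then at most

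$$\frac2l\,E\sup_f\Big[(1+\tfrac\eta2)\sum_j\sigma_jd_j^2-\tfrac\eta2|d|^2\Big].$$

The contraction inequality with an additive term [21] states that, for an $L$-Lipschitz function $\psi$ and any function $b$,

$$E\sup_v\Big[\sum_j\sigma_j\psi(v_j)+b(v)\Big]\le E\sup_v\Big[L\sum_j\sigma_jv_j+b(v)\Big].$$

Since $|d_j|\le2$, we may replace $\sigma_jd_j^2$ by $4\sigma_jd_j$. Claim B.3 now bounds the middle term as well. □

Put $l_n=\lceil C\Lambda T(n)\rceil$, with $C$ large. Since $T(n)\le\epsilon^{-2}$, we have $\ln l_n=O(\Lambda+\ln C)$. Checking the three cases in $T(n)$ shows that the last term of claim C.1 is at most $\eta\epsilon$ when $l=l_n$.

If $n=n_P((1-\gamma)\epsilon)\ge1$, the expected error is then at most $(1-3\gamma/4)\epsilon$. Markov's inequality gives

$$\Pr\{\|\hat f-f_0\|^2\le(1-\gamma/2)\epsilon\}\ge\gamma/4.\tag{2}$$

### C.2 The active audit

Fix $\delta'\in(0,1/2)$ with $\ln(1/\delta')\le C\Lambda$. An *audit* is a random function $q$ on $\mathcal F$, computed from its own examples, such that each fixed $g\in\mathcal F$ satisfies

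$$\big|q(g)-\|\Delta\|^2\big|\le\eta\,(\|\Delta\|^2+\epsilon),\qquad\text{where }\Delta=f_0-g,\tag{3}$$

with probability at least $1-\delta'$.

**Claim C.2.** *There is an active audit that uses at most $C\Lambda^3/\epsilon$ examples.*

**Proof:** Put $\theta=\eta/7$ and $a_j=2^{1-j}$. Let $J$ be the least index with $a_J^2\le\theta\epsilon$. For $0\le j<J$ define

$$\psi_j(z)=\min\{z^2,a_j^2\}-\min\{z^2,a_{j+1}^2\}.$$

Each $\psi_j$ is nondecreasing in $|z|$, is at most $a_j^2$, and vanishes for $|z|\le a_{j+1}$. The sum $\sum_j\psi_j(z)$ is at most $z^2$, and it is at least $z^2-\theta\epsilon$ when $|z|\le2$.

Let $B=C\Lambda/(\theta^2\epsilon)$. At level $j$ draw $N_j=\lceil Ba_j^2\rceil$ inputs $x_{ji}$ from the whole space. For each of them request $m_j=\lceil C\Lambda/(\theta a_j)^2\rceil$ examples from a small open ball around it, and let $\bar y_{ji}$ be their mean label. Almost surely every such ball has positive probability. By claim B.1 we can fix the radius so that no element of $\mathcal F$ moves from its central value by more than $\theta a_J/4$ in the ball.

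By Hoeffding's inequality and a union bound, with probability at least $1-\delta'/2$,

$$|\bar y_{ji}-f_0(x_{ji})|\le\theta a_{j+1}/2\quad\text{for all }j,i.\tag{4}$$

The number of examples is $\sum_jN_j(1+m_j)\le CJB\Lambda\le C\Lambda^3/\epsilon$. Define

$$q(g)=\sum_j\frac1{N_j}\sum_i\psi_j\big(\bar y_{ji}-g(x_{ji})\big),\qquad U_\pm=\sum_j\frac1{N_j}\sum_i\psi_j\big((1\pm\theta)\Delta(x_{ji})\big).$$

On the event (4) we have $U_-\le q(g)\le U_+$, term by term. If $|\Delta(x_{ji})|\ge a_{j+1}/2$, the observed residual has relative error at most $\theta$. Otherwise all three terms vanish.

Each of $U_\pm$ is a sum of independent variables in $[0,1/B]$. Their means satisfy

$$EU_+\le(1+\theta)^2\|\Delta\|^2,\qquad EU_-\ge(1-\theta)^2\|\Delta\|^2-\theta\epsilon.$$

Bernstein's inequality gives $|U_\pm-EU_\pm|\le\theta EU_\pm+\theta\epsilon$ for both signs, with probability at least $1-\delta'/2$. Hence

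$$(1-\theta)^3\|\Delta\|^2-2\theta\epsilon\le q(g)\le(1+\theta)^3\|\Delta\|^2+\theta\epsilon,$$

which implies (3). □

### C.3 The passive audit

For a block of $l$ random examples define

$$b=\min_{D\ge1}\Big[\sqrt D+\min\big\{\sqrt{k\mu_D\ln l},\ \mu_D\big\}\Big].$$

This number is computed from the inputs alone. Using $\mu_D\le l/D$, with $D=\lceil\sqrt{kl\ln l}\rceil$ or $D=\lceil l^{2/3}\rceil$, we get

$$b\le C\min\{(kl\ln l)^{1/4},\ l^{1/3}\}.\tag{5}$$

**Claim C.3.** *There is a statistic $Z(g)$ such that, for each $g\in\mathcal F$ and conditionally on the inputs,*

$$E\,\big|Z(g)-|\Delta|^2\big|\le2|\Delta|+Cb.$$

**Proof:** Take the minimizing $D$, and write $\Pi=\Pi_D$. Let $\Gamma$ be the diagonal part of $\Pi$, and put $A=\Pi-\Gamma$. Then $A$ has zero diagonal and operator norm at most 1. Both $\mathrm{tr}\,A^2$ and $\mathrm{tr}\,\Gamma^2$ are at most $D$.

Set $W=\Gamma+I-\Pi$ if $\sqrt{k\mu_D\ln l}\le\mu_D$, and $W=\Gamma$ otherwise. In both cases $W$ is positive semidefinite. With the residual vector $r=y-g=\Delta+\xi$, define

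$$Z(g)=r^TAr+\sup_{u\in2\mathcal F}\big(2r^TWu-u^TWu\big).$$

The first term is $\Delta^TA\Delta+2\xi^TA\Delta+\xi^TA\xi$. We have $E|2\xi^TA\Delta|\le2|\Delta|$. Because the diagonal of $A$ vanishes, $E(\xi^TA\xi)^2\le2D$, whatever the variances of the $\xi_j$.

The expression under the supremum equals

$$\Delta^TW\Delta-(u-\Delta)^TW(u-\Delta)+2\xi^TWu.$$

The choice $u=\Delta$ is allowed. So the supremum differs from $\Delta^TW\Delta$ by at most $4\sup_{f\in\mathcal F}|\xi^TWf|$.

In the first case $A+W=I$. By claims B.1 and B.2, the expectation of $\sup_f|\xi^TWf|$ is at most $\sqrt D+C\sqrt{k\mu_D\ln l}+2$.

In the second case that expectation is at most $\sqrt D$. Now $A+W=\Pi$, and claim B.1 shows that $\Delta^T\Pi\Delta$ differs from $|\Delta|^2$ by at most $4\mu_D$. Adding the errors proves the claim in both cases. □

**Claim C.4.** *There is a passive audit that uses at most $C\Lambda^2S$ examples.*

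**Proof:** Call a block *usable* if $b\le c\eta\epsilon l$, with $c$ small. Since $\Delta$ is bounded by 2,

$$E\,\big||\Delta|^2/l-\|\Delta\|^2\big|\le2\|\Delta\|/\sqrt l,\qquad E|\Delta|\le\sqrt l\,\|\Delta\|.$$

For $l\ge C/(\eta^2\epsilon)$, claim C.3 therefore gives

$$E\Big[1_{\rm usable}\,\big|Z(g)/l-\|\Delta\|^2\big|\Big]\le\frac{4\|\Delta\|}{\sqrt l}+Cc\eta\epsilon\le\frac\eta{16}\,(\|\Delta\|^2+\epsilon).$$

Call a block *bad* if it is usable and $Z(g)/l$ violates (3). A block is bad with probability at most $1/16$.

Start with $l=\lceil C/(\eta^2\epsilon)\rceil$ and draw $m'=\lceil C\Lambda\rceil$ blocks. If at least half are usable, let $q(g)$ be the median of $Z(g)/l$ over the usable ones. Otherwise double $l$ and draw again.

By (5), every block is usable once $l$ reaches $C\Lambda S$. So there are at most $C\Lambda$ rounds, and at most $C\Lambda^2S$ examples are drawn. By Hoeffding's inequality, with probability at least $1-\delta'$ every round has fewer than $m'/4$ bad blocks. The median then satisfies (3). □

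### C.4 Assembling the learners

Put $N=\lceil1/((1-\gamma)\epsilon)\rceil$, $m=\lceil(4/\gamma)\ln(3/\delta)\rceil$ and $\delta'=\delta/(3m(N+1))$. The learner proceeds as follows.

1. It draws an audit $q$, active or passive.
2. It keeps $m$ independent streams of random examples. At stage $n=1,\dots,N$ it extends each stream to length $l_n$ and computes its least-squares network in $H_n$. These are the candidates of stage $n$. At stage 0 the only candidate is the zero function.
3. It outputs the first candidate $g$ with $q(g)\le(1-\gamma/4)\epsilon$. If there is none, it outputs zero.

The candidates of all stages are functions of the streams, and so are independent of the audit. With probability at least $1-\delta/3$, (3) holds for all of them. In that event every candidate with error above $\epsilon$ is rejected, and every candidate with error at most $(1-\gamma/2)\epsilon$ passes the test.

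Let $n=n_P((1-\gamma)\epsilon)\le N$. By (2), stage $n$ contains a candidate of the second kind with probability at least $1-\delta/3$. For $n=0$ this is certain.

With probability at least $1-2\delta/3$, then, the learner halts by stage $n$ with error at most $\epsilon$. It has used the audit and at most $ml_n\le C\Lambda^2T(n)$ further examples. Claims C.2 and C.4 complete the proof. □

## D Proof of Theorem 4.2

All labels in this appendix are $\pm1$. A problem is then determined by its input distribution and its target. We write $e_1,e_2,\dots$ for the coordinate vectors.

### D.1 The cost of training

Let $c_2=\int2we^{-2w}d\nu(w)>0$. Choose integers $1\le s\le n$ and $1\le q\le k$ with $s^2q\le c_2^2/(64\epsilon)$.

The inputs are uniform on the $sq$ points $z_i+e_a$, for $i\le s$ and $a\le q$, where the $z_i$ are far apart. For $\omega\in\{\pm1\}^{s\times q}$, with rows $\omega_i$, put

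$$f_\omega=\frac\beta s\sum_{i=1}^sG_{z_i+\omega_i/\sqrt q}.$$

As the separation tends to infinity, the value of $f_\omega$ at $z_i+e_a$ tends to $(\beta/s)\,\varphi(2-2\omega_{ia}/\sqrt q)$. The two possible limits differ by

$$\frac{2\beta}s\int e^{-2w}\sinh(2w/\sqrt q)\,d\nu(w)\ge\frac{2\beta c_2}{s\sqrt q}.$$

We can therefore choose $\beta\le1/2$ so that they differ by exactly $8\sqrt\epsilon$.

Let $l\le sq/(768\epsilon)$. Passing to the limiting values changes the law of the first $l$ answers by $o(1)$ in total variation, uniformly over learners. So we may compute with those values.

Flipping $\omega_{ia}$ affects only the labels at $z_i+e_a$. Each such label contributes at most $\frac43\cdot64\epsilon\le96\epsilon$ to the Kullback–Leibler divergence. By the chain rule, the divergence between the two transcripts is at most $96\epsilon$ times the expected number of examples drawn at that point. Averaged over $\omega,i,a$, it is at most $96\epsilon l/(sq)\le1/8$.

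By Pinsker's inequality the average total variation distance is at most $1/4$. For uniformly random $\omega$, any guess of $\omega$ is therefore wrong in an expected fraction at least $3/8$ of its entries.

Now suppose a learner halts within $l$ examples, with error at most $\epsilon$, with probability at least $3/4$ for every $\omega$. Round its output to the nearer limiting value at each point. On success, the fraction of wrong entries is at most $1/16+o(1)$. The expected fraction is thus at most $1/4+1/16+o(1)<3/8$, a contradiction.

Finally take $q$ as large as the constraints allow, and then $s$ as large as they allow. This gives $sq\ge c\min\{nk,\sqrt{k/\epsilon},1/\epsilon\}$ and proves (a). □

### D.2 The cost of stopping

For a target $f_0\in\frac12\mathcal F$, write $\langle u,v\rangle_*=E[u(x)v(x)/(1-f_0(x)^2)]$.

**Claim D.1.** *Let $\Delta$ be a random element of $\frac12\mathcal F$ that takes finitely many values, all with $\|\Delta\|^2>4\epsilon$. Let $\Delta'$ be an independent copy, and suppose that*

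$$E\exp\big(l\langle\Delta,\Delta'\rangle_*\big)\le5/4.$$

*If $\delta\le1/8$, a sound passive learner halts within $l$ examples on the target $f_0$ with probability at most $1/2$.*

**Proof:** Compare the law of $l$ examples under $f_0$ with the mixture of their laws under $f_0+\Delta$. The second moment of the likelihood ratio is $E(1+\langle\Delta,\Delta'\rangle_*)^l\le5/4$. So the total variation distance is at most $1/4$.

Consider the event that the learner halts within $l$ examples with $\|\hat f-f_0\|^2\le\epsilon$. Under each $f_0+\Delta$ this output has error above $\epsilon$, so the event has probability at most $\delta$. Under $f_0$ its probability is therefore at most $\delta+1/4$. Halting with any other output has probability at most $\delta$ under $f_0$. □

The next claim shows that a network of bounded weight can draw any rank-one sign pattern.

**Claim D.2.** *Let $j\ge0$, $m=j+2$ and $mq\le k$. For $p\in\{1,\dots,q\}^j$, let block $p$ consist of the $q^2$ points*

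$$x_{ab}=(e_a,e_b,e_{p_1},\dots,e_{p_j})\in(R^q)^m.$$

*There is $c_0\in(0,1]$, depending only on $\varphi$ and $j$, with the following property. For every $p$ and all $u,v\in\{\pm1\}^q$, some $h\in\mathcal F$ equals $c_0u_av_b/q$ on block $p$ and vanishes on the other blocks.*

**Proof:** For $\sigma\in\{\pm1\}^m$ put

$$t(\sigma)=(\sigma_1u/\sqrt q,\ \sigma_2v/\sqrt q,\ \sigma_3e_{p_1},\dots,\sigma_me_{p_j}),\qquad h=2^{-m}\sum_\sigma\sigma_1\cdots\sigma_m\,G_{t(\sigma)}.$$

At every point $x$ of every block, $|x-t(\sigma)|^2=2m-2x\cdot t(\sigma)$. On a block other than $p$ this is independent of one of the signs $\sigma_3,\dots,\sigma_m$, so the sum cancels. On block $p$,

$$h(x_{ab})=u_av_b\int e^{-2mw}\sinh^2(2w/\sqrt q)\,\sinh^j(2w)\,d\nu(w).$$

The integral is at least $c_0/q$, where $c_0=\int4w^2e^{-2mw}\sinh^j(2w)\,d\nu(w)$. Taking $q=1$ and using $|h|\le1$ shows that $c_0\le1$. Now scale $h$ down. □

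**Proof of (b).** Use claim D.2 with $j=0$. If $k=1$, use instead $q=1$, a block consisting of the origin, and $h=c_0uvG$.

Take $s^2$ translates of the block, far apart, and let the inputs be uniform on their $s^2q^2$ points. Divide the blocks into $s$ groups of $s$. Independently in each group, choose a block and sign vectors $u,v$ uniformly at random. Let $\Delta\in\frac12\mathcal F$ be $1/(2s)$ times the sum of the $s$ corresponding translates of $h$.

In the limit of infinite separation, $\Delta$ has magnitude $\rho=c_0/(2sq)$ on the chosen blocks and vanishes on the others. With $f_0=0$ we get

$$\|\Delta\|^2=\frac{c_0^2}{4s^3q^2},\qquad \langle\Delta,\Delta'\rangle_*=\frac{\rho^2}{s^2q^2}\sum_{i=1}^sI_iU_iV_i.$$

Here $I_i$ indicates that the two copies chose the same block in group $i$, which has probability $1/s$. Each of $U_i$ and $V_i$ is a sum of $q$ random signs. All these variables are independent.

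Take $l=s^4q^3$. Then $\theta=l\rho^2/(s^2q^2)\le1/(4q)$, and

$$Ee^{\theta U_iV_i}\le Ee^{q\theta^2U_i^2/2}\le(1-q^2\theta^2)^{-1/2}\le1+\tfrac1{16}.$$

It follows that

$$E\exp\big(l\langle\Delta,\Delta'\rangle_*\big)\le\Big(1+\frac1{16s}\Big)^s<\frac54.$$

If $s^3q^2\le c_1/\epsilon$, with $c_1=c_0^2/17$, then also $\|\Delta\|^2>4\epsilon$. Both inequalities are strict, so they persist at a large finite separation. Claim D.1 applies.

For $\epsilon\le c_1$ choose

$$q=\max\Big\{1,\ \min\big\{\lfloor k/2\rfloor,\lfloor\sqrt{c_1/\epsilon}\rfloor\big\}\Big\},\qquad s=\Big\lfloor\big(c_1/(\epsilon q^2)\big)^{1/3}\Big\rfloor\ge1.$$

Then $l=s^4q^3\ge c\,q^{1/3}\epsilon^{-4/3}\ge cS$. □

**Proof of (c).** Take $j=\lceil1/\min\{\alpha,1/2\}\rceil$ and $m=j+2$. Choose $q$ and $s$ as above, with $\lfloor k/m\rfloor$ in place of $\lfloor k/2\rfloor$. For small $\epsilon$ we have $q^j\ge c/\epsilon\ge s^2$.

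So $s^2$ of the blocks of claim D.2 can replace the distant translates, and the formulas above hold exactly. These blocks lie on the sphere of radius $\sqrt m$. Carry out the construction for the profile $r\mapsto\varphi(r/m)$, and divide all points and centers by $\sqrt m$. □

## E Proof of Theorem 4.3

Constants may now depend on $k$.

### E.1 The upper bound

Put $\sigma=s_P+1$, and call a cube *heavy* if its probability is at least $\sigma\epsilon$. There are fewer than $\sigma^2$ heavy cubes. We bound $b$ for a block of $l\ge1/\epsilon$ examples.

Write $K=\Phi\Phi^*$, where $\Phi$ has rows $\phi(x_j)$. For any point $z$, the vectors $\phi(x)$ can be represented isometrically as

$$e^{-|x-z|^2/2}\,\big((x-z)^\alpha/\sqrt{\alpha!}\,\big)_\alpha,$$

with $\alpha$ running over multi-indices. On the cube centered at $z$, the coordinates with $|\alpha|\ge d$ have total squared length at most $\sum_{i\ge d}(k/4)^i/i!$. This is at most $1/l$ for $d=\lceil C\ln l\rceil$. Hence the rows from heavy cubes form an operator of rank at most $\sigma^2d^k$, plus one of Hilbert–Schmidt norm at most 1.

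Let $M$ be the largest number of inputs in a cube that is not heavy. The Gram matrix of the remaining rows has row sums at most $CM$. For $D=\sigma^2d^k+1$ it follows that $\sqrt{\mu_D}\le1+\sqrt{CM}$.

The cubes that are not heavy can be merged into at most $l+1$ groups, each of probability at most $2\sigma\epsilon$. Chernoff's bound gives $M\le C(l\sigma\epsilon+\ln l)$ with probability at least $0.9$. In that event

$$b\le C\big(\sigma\ln^{k/2}l+\sqrt{l\sigma\epsilon\ln l}+\ln l\big).$$

So a block is usable with probability at least $0.9$ at the first round with $l\ge C\sigma\Lambda^{1+k/2}/\epsilon$. With probability at least $1-\delta/3$, the audit of claim C.4 ends by that round. It has then used at most $C\sigma\Lambda^{2+k/2}/\epsilon$ examples. Combining this with section C.4 and $T(n)\le nk/\epsilon$ proves (a). □

### E.2 The lower bound

We first show that order $1/\epsilon$ examples are always needed. Move probability $20\epsilon$ of the input distribution to a point $z$, and consider the two targets $f_0\pm G_z/2$. Their squared distance is at least $20\epsilon$, so no output has error at most $\epsilon$ for both.

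If $z$ is far enough away, one example from either new problem is within $21\epsilon$ in total variation of one example from $P$. A sound passive learner therefore halts within $l$ examples on $P$ with probability at most $2(\delta+21l\epsilon)$. This is at most $1/2$ for $l\le1/(168\epsilon)$.

Now let $s=\lfloor c\,s_P/\ln^{k/4}(1/\epsilon)\rfloor$, with $c$ small. If $s=0$, the bound just proved suffices. Otherwise, choose greedily $s^2$ cubes of probability at least $s_P\epsilon$ whose centers are at least $\sqrt{20\ln(1/\epsilon)}$ apart. For these centers $z$ we have $\|G_z\|_*^2\ge e^{-k/4}s_P\epsilon$, and $G_zG_{z'}\le\epsilon^5$ everywhere when $z\ne z'$. Put

$$h_z=\sqrt{8\epsilon/s}\;G_z/\|G_z\|_*.$$

Divide the centers into $s$ groups of $s$. Let $\Delta$ be the sum, over the groups, of one uniformly chosen $h_z$ with an independent random sign. Its total weight is at most $(8e^{k/4}s/s_P)^{1/2}\le1/2$, so $\Delta\in\frac12\mathcal F$.

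Pairs of distinct centers contribute at most $\epsilon^5$ in absolute value to $\langle\Delta,\Delta'\rangle_*$, and likewise to $\|\Delta\|_*^2$. Thus

$$\|\Delta\|^2\ge\tfrac34\|\Delta\|_*^2\ge\tfrac34(8\epsilon-\epsilon^5)>4\epsilon.$$

For $l\le s/(32\epsilon)$, using $s\le1/\epsilon$, we get

$$E\exp\big(l\langle\Delta,\Delta'\rangle_*\big)\le e^{l\epsilon^5}\Big(1+\frac{\cosh(8l\epsilon/s)-1}s\Big)^s\le\frac54.$$

Claim D.1 now proves (b). □

## References

[1] M.-F. Balcan, S. Hanneke and J. W. Vaughan. The true sample complexity of active learning. *Machine Learning*, 80, 2010.

[2] Y. Baraud. Non-asymptotic minimax rates of testing in signal detection. *Bernoulli*, 8, 2002.

[3] Y. Baraud. Confidence balls in Gaussian regression. *Ann. Statist.*, 32, 2004.

[4] A. R. Barron. Approximation and estimation bounds for artificial neural networks. *Machine Learning*, 14, 1994.

[5] A. R. Barron, A. Cohen, W. Dahmen and R. DeVore. Approximation and learning by greedy algorithms. *Ann. Statist.*, 36, 2008.

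[6] T. T. Cai and M. G. Low. Nonquadratic estimators of a quadratic functional. *Ann. Statist.*, 33, 2005.

[7] A. Carpentier, J. Eisert, D. Gross and R. Nickl. Uncertainty quantification for matrix compressed sensing and quantum tomography problems. In *High Dimensional Probability VIII*, 2019.

[8] A. Carpentier, O. Klopp, M. Löffler and R. Nickl. Adaptive confidence sets for matrix completion. *Bernoulli*, 24, 2018.

[9] R. Castro, R. Willett and R. Nowak. Faster rates in regression via active learning. In *NIPS*, 2005.

[10] M. B. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 56, 2008.

[11] O. Goldreich. *Introduction to Property Testing*. Cambridge University Press, 2017.

[12] Y. Han, Y. Shen and Y. Wu. Self-regularization and structural adaptation of NPMLE for Gaussian mixture models in all dimensions. arXiv:2610.40566, 2026.

[13] J. Haupt, R. Castro and R. Nowak. Distilled sensing: adaptive sampling for sparse detection and estimation. *IEEE Trans. Inform. Theory*, 57, 2011.

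[14] Yu. Ingster and I. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

[15] V. Kadirkamanathan and M. Niranjan. A function estimation approach to sequential learning with neural networks. *Neural Computation*, 5, 1993.

[16] J. M. Klusowski and A. R. Barron. Risk bounds for high-dimensional ridge function combinations including neural networks. arXiv:1607.01434, 2016.

[17] O. Lepski and V. Spokoiny. Minimax nonparametric hypothesis testing: the case of an inhomogeneous alternative. *Bernoulli*, 5, 1999.

[18] K.-C. Li. Honest confidence regions for nonparametric regression. *Ann. Statist.*, 17, 1989.

[19] T. Liang, A. Rakhlin and K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. In *COLT*, 2015.

[20] N. Linial, Y. Mansour and R. L. Rivest. Results on learnability and the Vapnik–Chervonenkis dimension. *Information and Computation*, 90, 1991.

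[21] R. Meir and T. Zhang. Generalization error bounds for Bayesian mixture algorithms. *J. Mach. Learn. Res.*, 4, 2003.

[22] A. Montanari, D. Reichman and O. Zeitouni. On the limitation of spectral methods: from the Gaussian hidden clique problem to rank-one perturbations of Gaussian tensors. In *NIPS*, 2015.

[23] R. Nickl and S. van de Geer. Confidence sets in sparse regression. *Ann. Statist.*, 41, 2013.

[24] P. Niyogi and F. Girosi. On the relationship between generalization error, hypothesis complexity, and sample complexity for radial basis functions. A.I. Memo 1467, MIT, 1994.

[25] J. M. Phillips and W. M. Tai. Near-optimal coresets of kernel density estimates. *Discrete Comput. Geom.*, 63, 2020.

[26] J. Platt. A resource-allocating network for function interpolation. *Neural Computation*, 3, 1991.

[27] J. Robins and A. van der Vaart. Adaptive nonparametric confidence sets. *Ann. Statist.*, 34, 2006.

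[28] I. J. Schoenberg. Metric spaces and completely monotone functions. *Ann. of Math.*, 39, 1938.
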